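\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\rob}{R_{\mathrm{rob}}}
\DeclareMathOperator{\sign}{sign}

\title{One elementary proof for optimal robust Gaussian classification\\ with two, three, or more classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dobriban, Hassani, Hong and Robey found optimal $\ell_2$ robust classifiers for imbalanced Gaussian mixtures with two classes and with three collinear classes. They used isoperimetry for two classes and a separate analysis, restricted to linear interval classifiers, for three. We obtain both results from one short argument that uses only compactness, Fubini's theorem and the sign of one derivative. The argument applies to any number of collinear classes and gives optimality among all classifiers, so it also proves their three-class conjecture. The simplification concerns the two results together: for two classes alone, a known translation argument remains shorter than ours.
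\end{abstract}

\section{Introduction}

An adversary who can move each input by a distance $\ep\ge0$ forces a classifier $\hat y$ to incur the \emph{robust risk}
\begin{equation}\label{eq:risk}
\rob(\hat y)=\Pr\{\hat y(x+\delta)\ne y\text{ for some }\delta\text{ with }\|\delta\|_2\le\ep\}.
\end{equation}
Which classifier minimizes it? Decisions at nearby points interact, so the usual comparison of posterior probabilities does not answer the question.

The main result of Dobriban, Hassani, Hong and Robey \cite{DHHR} treats Gaussian classes with arbitrary proportions, in two parts. For two classes, an explicit linear classifier is optimal \cite[Theorem 4.1]{DHHR}. For three classes with collinear means, an explicit rule is optimal among \emph{linear interval classifiers}, which assign the labels in order to parallel slabs \cite[Theorem 5.1]{DHHR}. Optimality of the latter rule among all classifiers is left as \cite[Conjecture 5.2]{DHHR}.

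We prove all of this at once. On a bounded part of any line parallel to the means, only finitely many intervals of constant prediction are long enough to withstand the adversary. It is therefore enough to optimize over finitely many cut points. A cut whose two labels are in the wrong order is never locally optimal, and a cut whose labels are in the right order has only one locally optimal position.

\textbf{Contributions.}
\begin{enumerate}
\item We give a single proof for two and three classes. It needs no isoperimetry, Neyman--Pearson lemma or optimal transport, no existence theorem for robust classifiers, and no optimization over weight vectors.
\item The same proof covers any number of collinear classes. It settles \cite[Conjecture 5.2]{DHHR}, which to our knowledge was open, and so also replaces the separate proofs of the partial results \cite[Theorems 5.4 and 5.7]{DHHR}.
\item We prove the result on approximately optimal classifiers \cite[Theorem 4.3]{DHHR} in a stronger form, without robust isoperimetry.
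\end{enumerate}

\textbf{Scope of the simplification.} The shortest earlier route we know to the two-part result combines the translation argument recalled in Section~\ref{sec:related} with the analysis in \cite[Section 5.2]{DHHR}. This is the route that we simplify. If the two-class theorem is taken by itself, we prove it in full, but we do not improve on the translation argument.

Section~\ref{sec:related} reviews earlier proofs, and Section~\ref{sec:prelim} sets up notation and computes the derivative we need. Section~\ref{sec:main} contains the general theorem. Section~\ref{sec:cases} derives the statements of \cite{DHHR}.

\section{Related work}\label{sec:related}

\textbf{Translation arguments.} Two balanced Gaussian classes were treated by optimal transport in \cite{BCM,PJ}. Dan, Wei and Ravikumar \cite{DWR} reduced the argument to the following form, and \cite[Proposition 3]{MAR} records an imbalanced version. Suppose the means are $\pm\mu$, and put $v=\ep\mu/\|\mu\|_2$. The adversary may always play $\delta=-yv$, so every robust risk is at least the Bayes risk for the means $\pm(\mu-v)$. Against the Bayes rule for those means this attack is the worst possible, so the bound is attained. For three classes, translating each class does not in general give a sharp bound \cite[Example 5.8]{DHHR}.

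\textbf{Isoperimetric arguments.} The method of \cite{DHHR} replaces a classifier by a linear one that is at least as good on every class. With three classes, no linear interval classifier need have this property \cite[Example 5.6]{DHHR}. We compare only total risks, and so do not meet this obstacle.

\textbf{Local optimality in one dimension.} This is the work closest to ours in method. For binary problems on the line, Garc\'ia Trillos and Murray \cite{GM} derived the first-order condition at a cut. Frank \cite{F} showed that every optimal binary classifier on the line is equivalent to one whose intervals are longer than $2\ep$. She also used a second-order condition to exclude a wrongly oriented cut for two Gaussians \cite[Example 4.1]{F}. The removal of thin regions, the pairwise thresholds and the parametrization of the three-class cutoff all appear in \cite{DHHR}. Our addition is to apply these local ideas to a finite-dimensional problem with arbitrary label sequences, and to use its value as a bound on every line.

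\section{Notations and preliminaries}\label{sec:prelim}

Let $u\in\R^p$ be a unit vector and let $\lambda_1<\dots<\lambda_k$. We consider the model
\begin{equation}\label{eq:model}
x\mid y=i\ \sim\ \N(\lambda_i u,I_p),\qquad \Pr(y=i)=\pi_i>0 .
\end{equation}
Other common variances reduce to this by scaling, and classes of probability zero can be discarded. A classifier is any map $\hat y:\R^p\to\{1,\dots,k\}$ for which the event in \eqref{eq:risk} is Lebesgue measurable. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Let $P_i$ be the measure on $\R$ with density $\pi_i\phi(t-\lambda_i)$.

\textbf{Step rules.} A \emph{step rule} $h$ divides $\R$ into \emph{pieces} at \emph{cuts} $t_1\le\dots\le t_m$ in $[-\infty,\infty]$, and gives the pieces arbitrary labels $i_0,\dots,i_m$. Put $t_0=-\infty$ and $t_{m+1}=\infty$. The \emph{core} of piece $r$ and the \emph{score} of $h$ are
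\[
C_r=\{t\in\R: t_r+\ep<t<t_{r+1}-\ep\},\qquad S(h)=\sum_{r=0}^m P_{i_r}(C_r).
\]
A perturbation changes $u^\top x$ by at most $\ep$. Hence, however the cut points themselves are labeled,
\begin{equation}\label{eq:achieve}
\rob\big(x\mapsto h(u^\top x)\big)\le 1-S(h).
\end{equation}

\textbf{The cost of a cut.} A cut at $t$ with label $i$ on its left and $j$ on its right has cost
\[
L_{ij}(t)=\pi_i\bar\Phi(t-\ep-\lambda_i)+\pi_j\Phi(t+\ep-\lambda_j).
\]
If the cuts are finite and at least $2\ep$ apart, each $P_{i_r}(C_r)$ equals $\pi_{i_r}$ minus two tails, so
\begin{equation}\label{eq:sum}
S(h)=\sum_{r=0}^m\pi_{i_r}-\sum_{r=1}^m L_{i_{r-1}i_r}(t_r).
\end{equation}
We have $L_{ij}'(t)=\pi_j\phi(t+\ep-\lambda_j)-\pi_i\phi(t-\ep-\lambda_i)$. This has the sign of the log-ratio of its two terms, which is the affine function
\[
(\lambda_j-\lambda_i-2\ep)\Big(t-\frac{\lambda_i+\lambda_j}{2}\Big)-\ln\frac{\pi_i}{\pi_j}.
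\]
We read off two facts.
\begin{itemize}
\item[(a)] If $i>j$, the slope is negative, so $L_{ij}$ has no local minimum on $\R$.
\item[(b)] If $\lambda_j-\lambda_i>2\ep$, then $L_{ij}$ decreases strictly from $L_{ij}(-\infty)=\pi_i$ and then increases strictly to $L_{ij}(\infty)=\pi_j$. It turns at
\begin{equation}\label{eq:cut}
c_{ij}=\frac{\lambda_i+\lambda_j}{2}+\frac{\ln(\pi_i/\pi_j)}{\lambda_j-\lambda_i-2\ep}.
\end{equation}
\end{itemize}

\section{Optimal $\ell_2$ robust classifiers for collinear classes}\label{sec:main}

\subsection{Optimality among all classifiers}

\begin{theorem}[Ordered step rules are optimal]\label{thm:main}
In the model \eqref{eq:model}, for every $\ep\ge0$, the robust risk is minimized among all classifiers by $x\mapsto h(u^\top x)$, with minimum $1-S(h)$, for some step rule $h$ with the following properties.
\begin{enumerate}
\item[(i)] Its labels are strictly increasing, and its cuts are finite and more than $2\ep$ apart.
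\item[(ii)] If $\lambda_{i+1}-\lambda_i>2\ep$ for all $i$, then its first label is $1$, its last label is $k$, and the cut between consecutive labels $i,j$ is $c_{ij}$.
\end{enumerate}
\end{theorem}

Under the condition in (ii), the only remaining choice is which middle classes to use. There is one candidate for two classes, and there are at most two for three classes.

\subsection{Proof of Theorem~\ref{thm:main}}

We first find the best step rule, and then show that no classifier beats it. Together with \eqref{eq:achieve}, the next two lemmas prove the theorem.

\begin{lemma}[The best step rule]\label{lem:step}
The score attains a maximum $S^*$ over all step rules, at a rule satisfying (i) and (ii).
\end{lemma}

\begin{proof}
Fix $N\ge k$ and consider rules with at most $N$ pieces. There are finitely many label sequences. For each, the score is continuous on the compact set of ordered cuts in $[-\infty,\infty]$. So we can choose a maximizer $h$ with as few pieces as possible.

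Adjacent labels of $h$ differ and every core is nonempty, since otherwise a piece could be absorbed into a neighbor without lowering the score. Thus the cuts are finite and more than $2\ep$ apart, and \eqref{eq:sum} remains valid when a cut is moved slightly. Each cut is therefore a local minimum of its cost. By (a), the labels increase, which proves (i). In particular $h$ has at most $k$ pieces. The maximum is thus the same for all $N\ge k$, so $h$ is optimal among all step rules.

Under the condition in (ii), fact (b) places each cut at $c_{ij}$. Suppose the first label is $j\ne1$. Give label $1$ to $(-\infty,t)$, where $t<\min(c_{1j},\,t_1-2\ep)$. By \eqref{eq:sum} and (b), the score rises by $\pi_1-L_{1j}(t)>0$, a contradiction. In the same way, the last label is $k$.
\end{proof}

\begin{lemma}[Reduction to step rules]\label{lem:line}
Every classifier satisfies $\rob(\hat y)\ge1-S^*$.
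\end{lemma}

\begin{proof}
Write $x=w+tu$ with $w\perp u$. Under \eqref{eq:model}, $w$ is independent of $(t,y)$. Fix $w$, and let $A_i$ be the set of $t$ such that $\hat y=i$ on the closed $\ep$-ball around $w+tu$. By Fubini's theorem these sets are measurable for almost every $w$, and it suffices to show $\sum_iP_i(A_i)\le S^*$.

Let $\ep>0$ and $M<\infty$. The maximal intervals on which $t\mapsto\hat y(w+tu)$ is constant are disjoint. So only finitely many of them meet $[-M,M]$ and have length at least $2\ep$. Enlarge these to the pieces of a step rule $h$, keeping their labels; if there are none, take any $h$. For $t\in A_i\cap[-M,M]$, the interval $[t-\ep,t+\ep]$ lies in one of them, with label $i$. So, apart from finitely many endpoints, all such $t$ lie in cores labeled $i$. Hence
\[
\sum_iP_i\big(A_i\cap[-M,M]\big)\le S(h)\le S^*,
\]
and we let $M\to\infty$.

If $\ep=0$, disjointness of the $A_i$ gives $\sum_iP_i(A_i)\le\int\max_i\pi_i\phi(t-\lambda_i)\,dt$. This integral is the score of a step rule, because any two of the weighted densities cross exactly once.
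\end{proof}

\subsection{Extension to other adversaries}

We used only that the set of perturbations contains the segment $\{su:|s|\le\ep\}$ and lies in the slab $\{\delta:|u^\top\delta|\le\ep\}$. In particular, Theorem~\ref{thm:main} holds for $\ell_\infty$ adversaries when $u$ is a coordinate vector, which is the setting of \cite[Corollaries 6.1 and 6.2]{DHHR}.

\section{Optimal $\ell_2$ robust classifiers for two and three classes}\label{sec:cases}

For $d>\ep$, put $s=d-\ep$ and $q=\ln\{(1-\pi)/\pi\}$, and define
\[
R^*(d,\pi)=\pi\,\Phi\Big(\frac q{2s}-s\Big)+(1-\pi)\,\bar\Phi\Big(\frac q{2s}+s\Big).
\]
This is the ordinary Bayes risk for means $\pm su$ with proportions $\pi$ and $1-\pi$. It satisfies $R^*(d,\pi)=R^*(d,1-\pi)$. Substituting \eqref{eq:cut} into $L_{ij}$ gives the least cost of a cut:
\begin{equation}\label{eq:least}
\ell_{ij}:=L_{ij}(c_{ij})=(\pi_i+\pi_j)\,R^*\Big(\frac{\lambda_j-\lambda_i}{2},\frac{\pi_j}{\pi_i+\pi_j}\Big).
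\end{equation}

\subsection{Two classes}

\begin{corollary}[Theorem 4.1 of \cite{DHHR}]\label{cor:two}
Let $y\in\{\pm1\}$ with $\Pr(y=1)=\pi$, let $x\mid y\sim\N(y\mu,I_p)$, and let $\ep<\|\mu\|_2$. Then
\[
\hat y^*(x)=\sign\big\{x^\top\mu\,(1-\ep/\|\mu\|_2)-q/2\big\}
\]
minimizes the robust risk among all classifiers, and the minimum is $R^*(\|\mu\|_2,\pi)$.
\end{corollary}

\begin{proof}
If $\pi\in\{0,1\}$, then $q=\pm\infty$ and $\hat y^*$ is constant with risk zero. Otherwise apply Theorem~\ref{thm:main} with $u=\mu/\|\mu\|_2$ and $\lambda_\pm=\pm\|\mu\|_2$. The only candidate has a single cut, at $c_{-+}=q/\{2(\|\mu\|_2-\ep)\}$. This is $\hat y^*$, and its risk is $\ell_{-+}=R^*(\|\mu\|_2,\pi)$.
\end{proof}

\subsection{Three classes}

Label the classes $-,0,+$, with $\lambda_-<\lambda_0=0<\lambda_+$, $\pi_\pm>0$ and $\pi_0\ge0$. Suppose $\ep<\min\{\lambda_+,|\lambda_-|\}/2$, so that $a=\lambda_+-2\ep$ and $b=|\lambda_-|-2\ep$ are positive. Put
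\[
\gamma=\sqrt{\pi_+/\pi_-},\qquad
\bar\alpha=\exp\Big\{-\frac{ab}{2}-\frac{a-b}{a+b}\ln\gamma\Big\}.
\]

\begin{corollary}[Theorem 5.1 and Conjecture 5.2 of \cite{DHHR}]\label{cor:three}
The equation
\begin{multline}\label{eq:cutoff}
(\gamma+\gamma^{-1})\,R^*\Big(\frac{\lambda_+-\lambda_-}{2},\frac{\gamma}{\gamma+\gamma^{-1}}\Big)\\
=(\gamma+\alpha)\,R^*\Big(\frac{\lambda_+}{2},\frac{\gamma}{\gamma+\alpha}\Big)
+(\gamma^{-1}+\alpha)\,R^*\Big(\frac{|\lambda_-|}{2},\frac{\gamma^{-1}}{\gamma^{-1}+\alpha}\Big)-\alpha
\end{multline}
has a unique solution $\alpha^*$ in $[\bar\alpha,\infty)$. The following step rule, applied to $u^\top x$, is optimal among all classifiers.
\begin{enumerate}
\item If $\pi_0\le\alpha^*\sqrt{\pi_-\pi_+}$, use labels $(-,+)$ and the cut $c_{-+}$. The robust risk is $\pi_0+\ell_{-+}$.
\item Otherwise, use labels $(-,0,+)$ and the cuts $c_{-0}$ and $c_{0+}$, which satisfy $c_{0+}-c_{-0}>2\ep$. The robust risk is $\ell_{-0}+\ell_{0+}$.
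\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} leaves only these two candidates, and it allows the second only if $\pi_0>0$ and $c_{0+}-c_{-0}>2\ep$. By \eqref{eq:sum}, the stated risks are their values of $1-S$. It remains to compare them.

Divide the class weights by $\sqrt{\pi_-\pi_+}$. This leaves the cuts unchanged and rescales all scores and costs equally. The weights become $(\gamma^{-1},\alpha,\gamma)$ with $\alpha=\pi_0/\sqrt{\pi_-\pi_+}$. We fix $\gamma$ and vary $\alpha$. From \eqref{eq:cut},
\[
c_{0+}-c_{-0}-2\ep=\frac{a+b}{2}+\frac{\ln(\alpha/\gamma)}{a}+\frac{\ln(\alpha\gamma)}{b}
=\frac{a+b}{ab}\,\ln\frac{\alpha}{\bar\alpha},
\]
so the second rule is a candidate exactly when $\alpha>\bar\alpha$. For $\alpha\ge\bar\alpha$, the two scores are
\[
V=\gamma^{-1}+\gamma-\ell_{-+},\qquad W(\alpha)=\gamma^{-1}+\alpha+\gamma-\ell_{-0}-\ell_{0+}.
\]
Here $V$ is constant in $\alpha$ and $W$ is continuous. By \eqref{eq:sum} and (b), each is the largest score for its label sequence among finite cuts at least $2\ep$ apart.

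At $\bar\alpha$ the middle core is empty, so absorbing the middle piece gives $W(\bar\alpha)\le V$. At $\alpha>\bar\alpha$ the middle core has standard normal mass $\rho>0$. Reusing the same cuts at any $\alpha'>\alpha$ gives $W(\alpha')\ge W(\alpha)+(\alpha'-\alpha)\rho$. So $W$ increases strictly to infinity on $[\bar\alpha,\infty)$. The equation $W(\alpha)=V$, which is \eqref{eq:cutoff}, therefore has a unique root $\alpha^*$ there. The second rule is a candidate with a higher score than the first exactly when $\alpha>\alpha^*$.
\end{proof}

\subsection{Approximately optimal classifiers without isoperimetry}

Robust isoperimetry is used in \cite{DHHR} to show that good one-dimensional classifiers are nearly linear. A tail bound is enough for this. Let $G=\N(0,1)$ and let $D(E)=\inf_HG(E\triangle H)$, where $H$ ranges over half-lines.

\begin{proposition}[Robust classifiers are nearly linear]
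Consider the two-class model with $p=1$ and $\mu>0$, and let $R_{\mathrm{Bay}}$ be its ordinary Bayes risk. Suppose the decision regions $S_\pm$ of $\hat y$ are unions of intervals longer than $2\ep$ whose finite endpoints lie in $[-M,M]$. With $\tau=\ep\exp\{-(M+\mu)\ep-\ep^2/2\}$,
\[
\rob(\hat y)\ge R_{\mathrm{Bay}}+\phi(0)\,\tau\,\big[\pi D(S_--\mu)+(1-\pi)D(S_++\mu)\big].
\]
\end{proposition}

Since $D\le1$, this implies \cite[Theorem 4.3]{DHHR}, which has $D^2$ in place of $D$ and an unspecified constant.

\begin{proof}
The case $\ep=0$ is trivial, so let $\ep>0$. Let $E$ be $S_--\mu$ or $S_++\mu$. We claim that
\[
G(E+[-\ep,\ep])\ge G(E)+\phi(0)\,\tau D(E).
\]
If $E$ has no boundary point, then $D(E)=0$ and the claim is clear. Otherwise let $z$ be a boundary point nearest to $0$, so $|z|\le M+\mu$. Some half-line agrees with $E$ on $(-|z|,|z|)$, whence $D(E)\le2\bar\Phi(|z|)\le e^{-z^2/2}$. The set $(E+[-\ep,\ep])\setminus E$ contains an interval of length $\ep$ with endpoint $z$. Its mass is at least $\ep\,\phi(|z|+\ep)\ge\phi(0)\,\tau e^{-z^2/2}$, which proves the claim.

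Now add the two claims with weights $\pi$ and $1-\pi$. The left sides sum to $\rob(\hat y)$. The terms $G(E)$ sum to the standard risk of $\hat y$, which is at least $R_{\mathrm{Bay}}$.
\end{proof}

\section{Conclusion}

For collinear Gaussian classes, robust classification reduces to placing finitely many cuts on a line, and the sign of one derivative determines their order and positions. This gives the two- and three-class theorems of \cite{DHHR} together, with optimality among all classifiers. The reduction depends on collinearity, so it does not address the conjectures of \cite{DHHR} for means at the vertices of a regular polygon.

\end{document}
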